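# Second-Order Rates at First-Order Cost for Bilevel Weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex-strongly-convex bilevel problems in which the upper level learns the weights of the lower-level losses, as in data hyper-cleaning and regularization tuning. The lazy second-order method of Yang et al. (2026) finds an approximate second-order stationary point at the cost of $\tilde O((\kappa^3+\sqrt d\,\kappa^{2.75})\epsilon^{-1.5})$ first-order calls, where $d$ is the dimension and $\kappa$ the condition number.

We first assume a trace-class bound on the coupling of the two levels, which holds for logistic hyper-cleaning with bounded features. Under it, a randomized method needs $\tilde O(\kappa^3\epsilon^{-1.5})$ gradients and Hessian-vector products, with only logarithmic dependence on $d$.

We then assume that the losses are convex quadratics, and that the fitted model moves a bounded distance when the weights change by bounded factors. We prove a sharp Bernstein-type inequality: the $p$-th derivative of the solution in the log-weights is $O(\log^p\kappa)$. The cost then falls to $\tilde O(\sqrt\kappa\,\epsilon^{-1.5})$. With $O(\epsilon^{-1})$ lower-level Hessians it falls to $\tilde O(\epsilon^{-1.5})$, polylogarithmic in both $d$ and $\kappa$.

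In both settings, the exponent of $\epsilon$ is optimal for randomized algorithms with derivative oracles of any order.

## 1 Introduction

We consider the bilevel problem
$$
\min_{x\in\mathcal X}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$
where $\mathcal X\subseteq\mathbb R^{d_x}$ is closed and convex and $g$ is strongly convex in $y$. Our main interest is *weight learning*:
$$
f(x,y)=f(y),\qquad g(x,y)=g_0(y)+\sum_{i=1}^n w_i(x)\,g_i(y).\tag{2}
$$
In data hyper-cleaning, $g_i$ is the loss on one sample (Franceschi et al., 2018). In regularization tuning, it is one penalty term (Pedregosa, 2016).

For general problems, accelerated first-order methods need $\tilde O(\kappa^{3.25}\epsilon^{-1.75})$ calls. Deterministic ones need $\Omega(\kappa^{2.25}\epsilon^{-1.75})$ calls even when $g$ is quadratic (see Chen, Ji and Zhang, 2026, for both bounds).

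Yang et al. (2026) reach the rate $\epsilon^{-1.5}$ with the Hessians of $f$ and $g$, through a method called FSBA. Bi et al. (2026) reach it in a single loop with third derivatives of $g$. If a Hessian costs $d=\max\{d_x,d_y\}$ gradients, the lazy variant LFSBA has total cost $\tilde O((\kappa^3+\sqrt d\,\kappa^{2.75})\epsilon^{-1.5})$. For single-level problems, the factor $\sqrt d$ of lazy Hessians (Doikov et al., 2023) has been lowered to $d^{1/3}$ (Adil et al., 2025).

Yang et al. test their methods on hyper-cleaning and on regularization tuning, the latter with over $10^5$ hyperparameters. Both tasks have the form (2), which their analysis does not use. This raises the question:

*When the upper level learns weights, must the rate $\epsilon^{-1.5}$ be paid for with powers of $d$ and high powers of $\kappa$?*

We show that both payments can be avoided, under the assumptions listed in Table 1.

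- **Dimension.** Under a trace-class assumption suited to (2), the Hessian of $\varphi$ is Lipschitz in the *nuclear* norm. It can then be tracked with a number of rank-two corrections of the same order as the iteration bound of cubic Newton (Theorems 3.2 and 3.4).
- **Condition number.** For quadratic losses with stable solutions, the Hessian Lipschitz constant of $\varphi$ is $O(\log^3\kappa)$, against the general bound $O(\kappa^5)$. Powers of $\kappa$ then enter only through linear solves (Theorems 4.1 and 4.3). For rank-one losses, even the logarithm disappears from the Newton iteration count (Theorem 4.4).
- **Optimality.** Under either assumption, no derivative oracle improves the worst-case exponent of $\epsilon$ (Theorem 5.1). The logarithm is sharp, and the logarithmic bound fails for logistic losses (Proposition 5.2).

**Table 1.** Oracle counts, omitting logarithms and parameters other than $\kappa$, $\epsilon$ and the Hessian reuse period $m$. Assumptions 2.1 and 2.3 add structure that the first three rows do not need.

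| Method | Setting | First-order calls | Hessians |
|---|---|---|---|
| Accelerated first-order | general | $\kappa^{3.25}\epsilon^{-1.75}$ | none |
| FSBA | general | $\kappa^3\epsilon^{-1.5}$ | $\kappa^{2.5}\epsilon^{-1.5}$ |
| LFSBA | general | $m^{0.5}\kappa^3\epsilon^{-1.5}$ | $1+m^{-0.5}\kappa^{2.5}\epsilon^{-1.5}$ |
| Theorem 3.4 | Assumption 2.1 | $\kappa^3\epsilon^{-1.5}$ | none |
| Theorem 4.3(a) | Assumption 2.3 | $\kappa^{0.5}\epsilon^{-1.5}$ | none |
| Theorem 4.3(b) | Assumption 2.3 | $\epsilon^{-1.5}$ | $\epsilon^{-1}$, only $\nabla^2_{yy}g$ |

**Closest work.** Our matrix update is Powell's (1970). Frobenius potentials for such updates go back to Broyden, Dennis and Moré (1973), and the greedy choice of directions appears in Rodomanov and Nesterov (2021). Jiang et al. (2025) learn Hessians online and obtain $d^{1/4}\epsilon^{-13/8}$. Liu et al. (2023) and Doikov et al. (2024) exploit spectral decay of the Hessian, whereas we exploit spectral decay of its *increments*.

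Holomorphic dependence on coefficients is a standard tool for parametric elliptic equations (Cohen et al., 2011). We combine it with the two-constants theorem (Ransford, 1995). The determinantal mixture behind Theorem 4.4 is known (Ben-Tal and Teboulle, 1990; Dereziński and Mahoney, 2019), and we use it to bound derivatives.

Our main lower bound uses the zero-chain method of Carmon et al. (2020). Wu et al. (2026) give single-level lower bounds in logarithmic dimension, so we do not claim low dimension itself as new. We give a self-contained construction because the instance must have the form (2) with bounded solutions.

**Paper organization.** Section 2 gives the assumptions. Section 3 presents the method, Section 4 treats quadratic losses, and Section 5 states the lower bounds. Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The derivative in direction $a$ is $\partial_a$, and $\sigma$ is the sigmoid. The letter $C$ denotes absolute constants.

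We are given $x_0\in\mathcal X$ with $\varphi(x_0)-\inf_{\mathcal X}\varphi\le\Delta$. The assumptions hold on an open convex set $\mathcal U$ that contains every point within distance $r_0\in(0,1]$ of $\mathcal X$. The notation $\tilde O$ hides powers of logarithms of $d_x$, $1/\epsilon$, $1/r_0$, $\Delta$, $\|y^*(x_0)\|$, the inverse failure probability and the constants in the assumptions.

As in Yang et al. (2026), a *first-order call* is a gradient or a Hessian-vector product of $f$ or $g$. Arithmetic that makes no oracle call is not counted.

For a symmetric matrix $S$ with blocks indexed by $(x,y)$, define
$$
\|S\|_\diamond:=\max\{\|S_{xx}\|_*,\ \|S_{xy}\|_F,\ \|S_{yy}\|\}.
$$

**Assumption 2.1 (trace-class coupling).** We have $f\in C^3$ and $g\in C^4$. For every $x\in\mathcal U$:

(a) $g(x,\cdot)$ is $\mu$-strongly convex and $\ell$-smooth.

(b) Whenever $\|y-y^*(x)\|\le1$ and $a,b\in\mathbb R^{d_x+d_y}$ are unit vectors, we have $\|\nabla_yf\|\le\ell$, and each of
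$$
\nabla^2f,\quad\partial_a\nabla^2f,\quad\nabla^2g,\quad\partial_a\nabla^2g,\quad\partial_a\partial_b\nabla^2g
$$
has $\|\cdot\|_\diamond\le\ell$.

Here $\kappa:=\ell/\mu$.

This is the usual smoothness assumption, with $\|\cdot\|_\diamond$ in place of the operator norm. In general the change can cost a dimension factor. In the following examples it does not.

**Example 2.2.** Let $f=f(y)$ have bounded derivatives of orders one to three.

(a) *Hyper-cleaning.* Let $g=\mu\|y\|^2+\frac1n\sum_iw_ig_i(y)$ with $w=\sqrt n\,x\in[0,1]^n$. Let each $g_i$ be convex with derivatives of orders one to four bounded by $G$. Logistic losses with bounded features qualify.

Then $\nabla^2_{xx}g=0$, and the rows of $\nabla^2_{xy}g$ are $\nabla g_i^\top/\sqrt n$, so $\|\nabla^2_{xy}g\|_F\le G$. The higher derivatives are bounded in the same way, and $\mu$-strong convexity holds within distance $\mu/G$ of $\mathcal X$. Thus $\ell$ is independent of $n$ and $d_y$. In this scaling $\mathcal X$ has diameter one, so stationarity does not become vacuous as $n$ grows.

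(b) *Regularization tuning.* Let $g=g_0(y)+\frac12\sum_ie^{x_i}y_i^2$ with $x$ in a box. Let $g_0$ be convex with bounded derivatives of orders two to four. The blocks involving $x$ are $\frac12\mathrm{diag}(e^{x_i}y_i^2)$ and $\mathrm{diag}(e^{x_i}y_i)$. So $\ell$ depends on the range of the $x_i$ and on $\sup\|y^*(x)\|$, but not otherwise on the dimension.

For the second setting, let $g_0,\dots,g_n$ be convex quadratics with Hessians $H_i\succeq0$ and $\sum_{i\ge0}H_i\succ0$. For log-weights $\theta\in\mathbb R^n$, put
$$
H(\theta)=H_0+\sum_{i=1}^ne^{\theta_i}H_i,\qquad Y(\theta)=\arg\min_y\Big\{g_0(y)+\sum_{i=1}^ne^{\theta_i}g_i(y)\Big\},
$$
$$
\omega(\theta)=\max_{\|u\|_\infty\le1}\|Y(\theta+u)-Y(\theta)\|.
$$
So $\omega$ measures how far the fitted model can move when each weight changes by a factor of at most $e$.

**Assumption 2.3 (quadratic losses with stable solutions).** The problem has the form (2), with quadratics as above. The weights are $w_i=e^{\theta_i(x)}$, where $\theta_i(x)=\psi_i(\langle a_i,x\rangle)$ and $\|a_i\|\le1$. The functions $f$ and $\psi_i$ are $C^3$. For every $x\in\mathcal U$:

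(a) $|\psi_i^{(p)}(\langle a_i,x\rangle)|\le1$ for $p=1,2,3$.

(b) $\|D^pf(y)\|\le\ell$ for $p=1,2,3$ whenever $\|y-y^*(x)\|\le1$.

(c) $\omega(\theta(x))\le R$, where $R\ge1$.

(d) $H(\theta(x))$ has condition number at most $\kappa$.

Exponential and sigmoid weights satisfy (a). Condition (c) bounds no derivative, but it is a real restriction, since on some instances $R$ grows with $\kappa$.

On other instances it is automatic. Consider learning the edge weights of label propagation on a connected graph (Zhu et al., 2003), with labels in $[0,1]$. Let $y$ be the vector of fitted values divided by $\sqrt{d_y}$. The maximum principle gives $R=1$ for all graphs and weights.

**Definition 2.4.** A point $x\in\mathcal X$ is *$\epsilon$-stationary* if $\mathrm{dist}(0,\nabla\varphi(x)+N_{\mathcal X}(x))\le\epsilon$, where $N_{\mathcal X}$ is the normal cone. It is an *$(\epsilon,\tau)$-second-order stationary point* (SOSP) if also $u^\top\nabla^2\varphi(x)u\ge-\tau\|u\|^2$ whenever $x\pm u\in\mathcal X$.

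For $\mathcal X=\mathbb R^{d_x}$ these are the usual definitions.

## 3 Hessian-Tracking Cubic Newton Method

### 3.1 The HTCN Method

We first treat any $C^2$ function with
$$
\|\nabla^2\varphi(x_0)\|_F\le L,\qquad\|\nabla^2\varphi(x)-\nabla^2\varphi(x')\|_*\le\rho\|x-x'\|\quad(x,x'\in\mathcal U).\tag{3}
$$
A lazy method discards its Hessian after a fixed number of steps. The Hessian-tracking cubic Newton method (HTCN) keeps one matrix $B$ and repairs it only in directions where it is found to be wrong. It then takes a cubic-regularized step (Nesterov and Polyak, 2006).

For a failure probability $\beta\in(0,1)$, set
$$
r=\tfrac1{18}\sqrt{\epsilon/\rho},\qquad\delta=\rho r,\qquad Q=\Big\lceil2+\frac{31\Delta}{\rho r^3}+\frac{10L^2}{\delta^2}\Big\rceil,
$$
$$
\alpha=\frac\beta{Q\sqrt{d_x}},\qquad\zeta=\frac{\alpha\delta}4,\qquad h=\min\{r_0,\zeta/\rho\},\qquad\eta=\frac{\zeta h}4.
$$
The method uses only gradient estimates $\hat\nabla(x)$ with $\|\hat\nabla(x)-\nabla\varphi(x)\|\le\eta$. The errors may be adversarial.

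**Algorithm 1: Probe$(x,B)$**

1. Draw $v$ uniformly from the unit sphere.
2. Repeat $\lceil\log_{3/2}(1/\alpha)\rceil+1$ times:
   - Set $z=(\hat\nabla(x+hv)-\hat\nabla(x))/h-Bv$.
   - If $\|z\|\ge\delta/2$, return $(v,z)$.
   - If $z=0$, return *none*. Otherwise set $v\leftarrow z/\|z\|$.
3. Return *none*.

**Algorithm 2: HTCN**

Set $B=0$. For $t=0,1,\dots$:

1. While Probe$(x_t,B)$ returns a pair $(v,z)$, set $B\leftarrow B+zv^\top+vz^\top-\langle v,z\rangle vv^\top$.
2. Let $s_t$ minimize $m_t(s)=\langle\hat\nabla(x_t),s\rangle+\frac12s^\top Bs+\frac{8\rho}3\|s\|^3$ subject to $x_t+s\in\mathcal X$.
3. Set $x_{t+1}=x_t+s_t$. If $\|s_t\|<r$, output $x_{t+1}$.

Step 2 makes no oracle call. It is the standard cubic subproblem when $\mathcal X=\mathbb R^{d_x}$, but it can be NP-hard under constraints. If only $\epsilon$-stationarity is wanted, any stationary point of the subproblem with $m_t\le0$ suffices.

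### 3.2 Convergence Analysis of HTCN

Each probe either certifies $B$ or removes a fixed amount of squared error.

**Lemma 3.1.** Assume (3), and let $E=\nabla^2\varphi(x)-B$ with $x\in\mathcal X$.

(a) If $\|E\|>\delta$, Probe returns *none* with probability at most $\beta/Q$.

(b) Each update of $B$ decreases $\|E\|_F^2$ by at least $\delta^2/10$.

When $x$ moves, the Hessian changes by a matrix $\Gamma$, and $\|E\|_F^2$ gains the cross term $2\langle E,\Gamma\rangle\le2\|E\|\,\|\Gamma\|_*$. Certification controls the first factor and (3) controls the second, so no dimension appears.

**Theorem 3.2.** Assume (3). With probability at least $1-\beta$, HTCN outputs an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP after $O(Q\log(Qd_x/\beta))$ gradient estimates, where
$$
Q=O\Big(1+\Delta\sqrt\rho\,\epsilon^{-1.5}+\frac{L^2}{\rho\epsilon}\Big).
$$
On the same event, the steps before the last have total length at most $324\Delta/\epsilon$.

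Since $\|\cdot\|_*\le d_x\|\cdot\|$, the leading term reduces in the worst case to the $\sqrt{d_x}\,\epsilon^{-1.5}$ rate of lazy Hessians. Trace-class coupling avoids that case.

**Lemma 3.3.** Under Assumption 2.1, condition (3) holds with $L=8\ell\kappa^3$ and $\rho=64\ell\kappa^5$.

**Theorem 3.4.** Under Assumption 2.1, with probability at least $1-\beta$, HTCN finds an $(\epsilon,8\kappa^{2.5}\sqrt{\ell\epsilon})$-SOSP of $\varphi$. It evaluates no Hessian matrix of $f$ or $g$, and its number of first-order calls is
$$
\tilde O\big(\kappa^3\sqrt\ell\,\Delta\,\epsilon^{-1.5}+\kappa^{1.5}\ell\,\epsilon^{-1}+\kappa^{0.5}\big).
$$

The leading term has the order of FSBA's gradient count alone.

## 4 Better Condition-Number Dependence for Quadratic Losses

### 4.1 A Bernstein-Type Inequality and its Consequences

The bound $\kappa^5$ comes from estimating each factor of the implicit differentiation formula separately. For quadratic losses, a bound on the displacement of the solution forces almost all of this growth to cancel.

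**Theorem 4.1.** Let the $g_i$ be convex quadratics, and let $H(\theta)$ have condition number at most $\kappa$ at a given $\theta$. Put $\Lambda=\log(144\kappa)$. For every $p\ge1$,
$$
\|D^pY(\theta)[u_1,\dots,u_p]\|\le e\,(2p\Lambda)^p\,\omega(\theta)\prod_{j=1}^p\|u_j\|_\infty.
$$

The constant does not depend on $n$, $d_y$ or the ranks of the $H_i$. Because the directions are measured in $\ell_\infty$, Grothendieck's inequality turns this into a nuclear-norm bound.

**Lemma 4.2.** Under Assumption 2.3, condition (3) holds with $L=C\ell R^2\Lambda^2$ and $\rho=C\ell R^3\Lambda^3$.

**Theorem 4.3.** Under Assumption 2.3, let
$$
\mathcal N=1+\sqrt{\ell R^3}\,\Delta\,\epsilon^{-1.5}+\ell R\,\epsilon^{-1}.
$$
With probability at least $1-\beta$, HTCN finds an $(\epsilon,C\sqrt{\ell R^3\Lambda^3\epsilon})$-SOSP of $\varphi$. It can be implemented with either

(a) $\tilde O(\sqrt\kappa\,\mathcal N)$ first-order calls, or

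(b) $\tilde O(\mathcal N)$ first-order calls and $O(1+\Delta/\epsilon)$ evaluations of $\nabla^2_{yy}g$.

### 4.2 Improved Results for Rank-One Losses

Per-sample squared losses and per-feature ridge penalties on a vector $y$ have rank one. In Euclidean directions, the condition number then plays no role.

**Theorem 4.4.** Let $g_0$ be a convex quadratic and $g_i(y)=\frac12(\langle c_i,y\rangle-b_i)^2$ for $i\ge1$, with $\sum_{i\ge0}H_i\succ0$. Then
$$
\|D^pY(\theta)\|\le C\,\omega(\theta)\qquad(p=1,2,3).
$$
Suppose also that Assumption 2.3(a)–(c) holds with $a_i=e_i$. Then cubic Newton with the exact gradient and Hessian of $\varphi$ finds an $(\epsilon,C\sqrt{\ell R^3\epsilon})$-SOSP in $O(1+\sqrt{\ell R^3}\,\Delta\,\epsilon^{-1.5})$ iterations. No bound on $\kappa$ is needed.

## 5 Lower Bounds

Our assumptions exclude the usual high-dimensional hard instances, so optimality needs its own proof.

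**Theorem 5.1.** There is $c>0$ such that the following holds for all small $\epsilon$. Consider a randomized algorithm that receives the values and all derivatives of $f$ and $g$ at each query. Suppose it makes at most
$$
c\,\epsilon^{-1.5}/\log^6(1/\epsilon)
$$
queries. Then on some instance it fails to output an $\epsilon$-stationary point with probability at least $3/4$.

The instance is a least-squares reweighting problem with nonconvex $f$ and compact $\mathcal X$. It satisfies both Assumptions 2.1 and 2.3 with $\kappa=\ell=R=\Delta=1$.

**Proposition 5.2.**

(a) *The logarithm is sharp.* Fix $p\ge1$. For all large $\kappa$, there is an instance of Assumption 2.3 with $n=d_x=\ell=1$ and $R=5$ such that $|\varphi^{(p)}(x)|\ge c_p\log^p\kappa$ at some $x$. Here $c_p>0$ depends only on $p$.

(b) *Theorem 4.1 fails for logistic losses.* For all large $\kappa$, there is a scalar ridge-regularized logistic problem with $\omega(0)\le1$ and $|Y'(0)|\ge\kappa/(6\log^4\kappa)$. Its ratio of smoothness to strong convexity is at most $\kappa$ for $|\theta|\le1$.

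(c) *Without Hessians, $\sqrt\kappa$ is needed at constant accuracy.* Call a first-order algorithm zero-respecting if its queries and product directions use only those $y$-coordinates that were nonzero in an earlier answer. Under Assumption 2.3 with $\ell,R,\Delta=O(1)$, such an algorithm needs $\Omega(\sqrt\kappa)$ calls to find a $\frac15$-stationary point with probability above $1/2$.

## 6 Conclusion

Under trace-class coupling, first-order calls attain the rate $\epsilon^{-1.5}$ with only logarithmic dependence on the dimension. Higher-order oracles cannot improve this exponent in the worst case. For quadratic losses with stable solutions, the hyper-objective is well conditioned up to logarithms. There the benefit of second-order information is preconditioning: $O(1/\epsilon)$ lower-level Hessians remove the last power of $\kappa$.

## Appendix A. Future Directions

- We do not claim that the power $\kappa^3$ in Theorem 3.4 is optimal.
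- The factors $\sqrt\kappa$ and $\epsilon^{-1.5}$ in Theorem 4.3(a) are shown to be necessary separately. We do not prove a lower bound for their product.
- Our bounds count oracle calls. The cost of storing $B$ and solving the subproblems remains to be studied.

## Appendix B. Useful Lemmas

The following facts are standard.

**Lemma B.1 (Grothendieck's inequality; Krivine, 1979).** For a real matrix $M$ and vectors $a_i,b_j$ of norm at most one,
$$
\sum_{i,j}M_{ij}\langle a_i,b_j\rangle\le2\max_{\|s\|_\infty,\|t\|_\infty\le1}s^\top Mt.
$$

**Lemma B.2.** Let $v$ be uniform on the unit sphere of $\mathbb R^D$, and let $u$ be a fixed unit vector. Then $\Pr(|\langle u,v\rangle|<\alpha)\le\alpha\sqrt D$. Also $\Pr(\langle u,v\rangle\ge\frac12)\le e^{-D/8}$ (Ball, 1997).

**Lemma B.3 (polarization).** A symmetric $p$-linear map $T$ between real normed spaces has norm at most $(p^p/p!)\sup_{\|u\|\le1}\|T[u,\dots,u]\|$.

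**Lemma B.4 (see Nesterov, 2018).** Consider a smooth strongly convex function with condition number $\kappa$. Accelerated gradient descent multiplies the distance to its minimizer by at most $\xi\in(0,1)$ after $O(\sqrt\kappa\log(2\kappa/\xi))$ gradient calls. On quadratics, conjugate gradients does the same.

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

By (3), every $z$ computed in Probe satisfies
$$
\|z-Ev\|\le\rho h/2+2\eta/h\le\zeta.
$$

(a) Let $u$ be a unit eigenvector of $E$ whose eigenvalue exceeds $\delta$ in modulus. By Lemma B.2, the initial vector has $|\langle u,v\rangle|\ge\alpha$ except with probability $\beta/Q$. Whenever $|\langle u,v\rangle|\ge\alpha$,
$$
|\langle u,z\rangle|\ge\delta|\langle u,v\rangle|-\zeta\ge\tfrac34\delta|\langle u,v\rangle|>0.
$$
If $\|z\|<\delta/2$, normalizing therefore multiplies $|\langle u,v\rangle|$ by at least $3/2$. This cannot happen in every round, because $|\langle u,v\rangle|\le1$.

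(b) Put $P=I-vv^\top$ and $q=z-Ev$. The new error is
$$
E^+=PEP-(qv^\top+vq^\top-\langle v,q\rangle vv^\top).
$$
The two terms are orthogonal in the Frobenius inner product. The second has squared norm at most $2\zeta^2$. The first has squared norm at most $\|EP\|_F^2=\|E\|_F^2-\|Ev\|^2$. Since $\zeta\le\delta/8$, the decrease is at least
$$
(3\delta/8)^2-2(\delta/8)^2\ge\delta^2/10.\qquad∎
$$

### C.2 Proof of Theorem 3.2

Call a probe *bad* if it returns *none* while $\|E\|>\delta$. By Lemma 3.1(a), with probability at least $1-\beta$ none of the first $Q$ probes is bad. We analyze the run while no bad probe has occurred. At every cubic step we then have
$$
\|B-\nabla^2\varphi(x_t)\|\le\rho r,\qquad\|\hat\nabla(x_t)-\nabla\varphi(x_t)\|\le\eta\le\rho r^2.
$$

*Descent.* Call a step *long* if $\|s_t\|\ge r$. Since $m_t(s_t)\le0$, Taylor's formula gives, for a long step,
$$
\varphi(x_{t+1})-\varphi(x_t)\le-\tfrac{8\rho}3\|s_t\|^3+\rho r^2\|s_t\|+\tfrac{\rho r}2\|s_t\|^2+\tfrac\rho6\|s_t\|^3\le-\rho\|s_t\|^3.
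$$
Hence
$$
\sum_{\text{long steps}}(\|s_t\|/r)^3\le K:=\frac\Delta{\rho r^3}.\tag{4}
$$
There are at most $K$ long steps, and their total length is at most $rK=324\Delta/\epsilon$.

*Number of updates.* During a long step the Hessian changes by $\Gamma$, with $\|\Gamma\|_F\le\|\Gamma\|_*\le\rho\|s_t\|$. Just before the step, $\|E\|\le\delta$. Therefore
$$
\|E+\Gamma\|_F^2-\|E\|_F^2\le2\delta\rho\|s_t\|+\rho^2\|s_t\|^2\le3\delta^2(\|s_t\|/r)^3.
$$
Initially $\|E\|_F^2\le L^2$. By (4) and Lemma 3.1(b), there are at most $10L^2/\delta^2+30K$ updates.

At most $K+1$ probes return *none*. So the method stops after fewer than $Q$ probes, each using $O(\log(1/\alpha))$ gradient estimates.

*The output.* In the last step, $\|s_t\|<r$ and $-\nabla m_t(s_t)\in N_{\mathcal X}(x_{t+1})$. Moreover,
$$
\|\nabla\varphi(x_{t+1})-\nabla m_t(s_t)\|\le(1+1+\tfrac12+8)\rho r^2\le\epsilon.
$$
If $x_{t+1}\pm u\in\mathcal X$, minimality gives $u^\top\nabla^2m_t(s_t)u\ge0$. The Hessian of the cubic term has norm at most $16\rho r$, and $\|B-\nabla^2\varphi(x_{t+1})\|\le2\rho r$. Thus
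$$
u^\top\nabla^2\varphi(x_{t+1})u\ge-18\rho r\|u\|^2=-\sqrt{\rho\epsilon}\,\|u\|^2.\qquad∎
$$

### C.3 Proof of Lemma 3.3

Subscripts denote partial derivatives at $(x,y^*(x))$. Put
$$
J=Dy^*=-g_{yy}^{-1}g_{yx},\quad v=-g_{yy}^{-1}f_y,\quad Z=\begin{pmatrix}I\\J\end{pmatrix},\quad S=\nabla^2f+\partial_{(0,v)}\nabla^2g.
$$
Then $\|J\|_F\le\kappa$, $\|v\|\le\kappa$ and $\|S\|_\diamond\le2\ell\kappa$.

Freeze $v$ at its value at a given point. The function $f+\langle v,\nabla_yg\rangle$ equals $\varphi$ on the graph of $y^*$, and its $y$-gradient vanishes at that point. The chain rule gives
$$
\nabla\varphi=f_x+g_{xy}v,\qquad\nabla^2\varphi=Z^\top SZ.\tag{5}
$$
For any symmetric $M$, expand in blocks and use $\|AB\|_*\le\|A\|_F\|B\|_F$. This gives
$$
\|Z^\top MZ\|_*\le(1+\|J\|_F)^2\|M\|_\diamond\le4\kappa^2\|M\|_\diamond.
$$
In particular, $\|\nabla^2\varphi\|_*\le8\ell\kappa^3$.

Now move $x$ at unit speed and write dots for derivatives. The point $(x,y^*(x))$ has speed at most $2\kappa$. From
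$$
\dot J=-g_{yy}^{-1}(\dot g_{yx}+\dot g_{yy}J),\qquad\dot v=-g_{yy}^{-1}(\dot f_y+\dot g_{yy}v)
$$
we get $\|\dot J\|_F\le4\kappa^3$ and $\|\dot v\|\le4\kappa^3$. Hence
$$
\|\dot S\|_\diamond\le2\ell\kappa+2\ell\kappa^2+4\ell\kappa^3\le8\ell\kappa^3.
$$
Finally,
$$
\Big\|\frac d{dt}\nabla^2\varphi\Big\|_*\le4\kappa^2\|\dot S\|_\diamond+2\|\dot J\|_F\|S_{yx}+S_{yy}J\|_F\le64\ell\kappa^5.
$$
Integrating along segments of $\mathcal U$ proves (3). ∎

### C.4 Proof of Theorem 3.4

We estimate the gradient in (5) by approximate implicit differentiation (Ghadimi and Wang, 2018):

1. Compute $\hat y$ within $\xi\le1$ of $y^*(x)$.
2. Compute $\hat v$ within $\xi$ of $-g_{yy}^{-1}f_y$, evaluated at $(x,\hat y)$.
3. Return $f_x+g_{xy}\hat v$, evaluated at $(x,\hat y)$.

Assumption 2.1 gives $\|\hat v-v\|\le3\kappa^2\xi$, so the gradient error is at most $5\ell\kappa^2\xi$. Choose $\xi$ to make this at most $\eta$.

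On the event of Theorem 3.2, all queries lie within $324\Delta/\epsilon+1$ of $x_0$. Since $y^*$ is $\kappa$-Lipschitz, $\|y^*(x)\|$ is polynomially bounded at these queries. By Lemma B.4, each estimate costs $\tilde O(\sqrt\kappa)$ first-order calls, starting both solvers from zero.

Now apply Theorem 3.2 with $\sqrt\rho=8\sqrt\ell\,\kappa^{2.5}$ and $L^2/\rho=\ell\kappa$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

Write $H$, $Y$, $\omega$ and $w_i=e^{\theta_i}$ for the values at $\theta$. If $\omega=0$, then $Y$ is locally constant, so assume $\omega>0$.

*Step 1: a crude bound for complex weights.* For $t\in\mathbb C^n$, define
$$
E(t)=H^{-1/2}\Big(\sum_it_iw_iH_i\Big)H^{-1/2},\qquad b(t)=H^{-1/2}\sum_it_iw_i\nabla g_i(Y).
$$
Each $H_i$ is positive semidefinite and $\sum_{i\ge1}w_iH_i\preceq H$. So Cauchy–Schwarz gives $\|E(t)\|\le\|t\|_\infty$.

For $\|t\|_\infty<1$, the optimality equation with weights $w_i(1+t_i)$ therefore has a unique solution $Y_t$. It is holomorphic in $t$ and satisfies
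$$
(I+E(t))H^{1/2}(Y_t-Y)=-b(t).\tag{6}
$$

Let $t$ be real with $\|t\|_\infty\le\frac12$. Then $|\log(1+t_i)|<1$, so $\|Y_t-Y\|\le\omega$. By (6), $\|b(t)\|\le\frac32\|H\|^{1/2}\omega$. Since $b$ is linear,
$$
\|b(t)\|\le3\|H\|^{1/2}\omega\,\|t\|_\infty\qquad(t\in\mathbb R^n).\tag{7}
$$
For complex $t$, the same bound holds with $6$ in place of $3$. Using (6) again,
$$
\|Y_t-Y\|\le12\sqrt\kappa\,\omega\qquad(t\in\mathbb C^n,\ \|t\|_\infty\le\tfrac23).\tag{8}
$$

*Step 2: interpolation with the real bound.* Fix a real $u$ with $\|u\|_\infty\le1$ and a real unit vector $c$. Define
$$
F(z)=c^\top\big(Y(\theta+zu/2)-Y\big)/\omega.
$$
Since $e^{1/2}-1<2/3$, this function is holomorphic near the closed unit disc. By (8), $|F|\le12\sqrt\kappa$ on the disc. By the definition of $\omega$, $|F|\le1$ on $[-1,1]$.

On the upper half-disc, consider
$$
\varpi(z)=\frac2\pi\arg\frac{1+z}{1-z}=\frac2\pi\arctan\frac{2\,\mathrm{Im}\,z}{1-|z|^2}\le\frac4\pi|z|.
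$$
It is bounded and harmonic, with boundary values $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|F|$ gives $\log|F|\le\varpi\log(12\sqrt\kappa)$. The two corners are harmless because $\log|F|$ is bounded above.

The lower half-disc is symmetric. Hence $|F(z)|\le e^{\Lambda|z|}$ on the whole disc.

Cauchy's estimate on the circle of radius $1/\Lambda$ gives $|F^{(p)}(0)|\le e\,p!\,\Lambda^p$. Since $c$ was arbitrary,
$$
\|D^pY(\theta)[u,\dots,u]\|\le e\,p!\,(2\Lambda)^p\omega.
$$
Lemma B.3 completes the proof. ∎

### D.2 Proof of Lemma 4.2

Let $A$ have rows $a_i^\top$, and put $\Phi(t)=f(Y(\psi_1(t_1),\dots,\psi_n(t_n)))$. Then $\varphi(x)=\Phi(Ax)$.

By Theorem 4.1 and the chain rule, at $t=Ax$ and for $p=2,3$,
$$
|D^p\Phi[u_1,\dots,u_p]|\le C\ell(R\Lambda)^p\prod_j\|u_j\|_\infty.
$$
For a symmetric matrix $M$, Lemma B.1 gives
$$
\|A^\top MA\|_*=\max_{O\text{ orthogonal}}\sum_{i,j}M_{ij}\langle a_i,Oa_j\rangle\le2\max_{\|s\|_\infty,\|t\|_\infty\le1}s^\top Mt.
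$$
Taking $M=\nabla^2\Phi$ bounds $\|\nabla^2\varphi\|_*$. Taking $M=D^3\Phi[Au]$ and using $\|Au\|_\infty\le\|u\|$ bounds $\|\partial_u\nabla^2\varphi\|_*$. Integrating along segments proves (3). ∎

### D.3 Proof of Theorem 4.3

By Theorem 3.2 and Lemma 4.2, $\tilde O(\mathcal N)$ gradient estimates suffice. It remains to bound the cost of one estimate. With $y=y^*(x)$ and $v=-H^{-1}\nabla f(y)$,
$$
\nabla\varphi(x)=g_{xy}v=\sum_i\psi_i'\,w_i\langle\nabla g_i(y),v\rangle\,a_i.
$$
This expression is unchanged when $g$ is multiplied by a constant. For the error analysis we may therefore take $\|H\|=1$.

Compute $\hat y$ within $\xi\le1$ of $y$, and then $\hat v$ within $\ell\xi$ of $-H^{-1}\nabla f(\hat y)$. Then $\|\hat v\|\le2\ell\kappa$ and $\|\hat v-v\|\le2\ell\kappa\xi$. The error of $g_{xy}(x,\hat y)\hat v$ is at most
$$
\sum_iw_i|\langle H_i(\hat y-y),\hat v\rangle|+\sum_iw_i|\langle\nabla g_i(y),\hat v-v\rangle|\le2\ell\kappa\xi+6R\ell\kappa\xi.
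$$
The first sum is bounded by Cauchy–Schwarz. The second is bounded by (7), applied to a vector of signs. Choose $\xi$ to make the total at most $\eta$.

By Theorem 4.1, $y^*$ is $CR\Lambda$-Lipschitz, so $\|y\|$ is polynomially bounded along the run. Each estimate thus needs two linear solves with $H$, to inverse-polynomial relative accuracy.

(a) Conjugate gradients does each solve with $\tilde O(\sqrt\kappa)$ products.

(b) Store $\tilde H=\nabla^2_{yy}g$ at a snapshot $\tilde x$, and replace the snapshot by $x_t$ whenever $\|x_t-\tilde x\|>1$. The length bound in Theorem 3.2 allows at most $1+324\Delta/\epsilon$ snapshots.

Every query is within distance $2$ of the snapshot, and each $\theta_i$ is $1$-Lipschitz. So $e^{-2}\tilde H\preceq H\preceq e^2\tilde H$. Conjugate gradients preconditioned by $\tilde H$ needs $\tilde O(1)$ products per solve. ∎

### D.4 Proof of Theorem 4.4

*Step 1: a determinantal mixture.* Regard $H$ and $Y$ as functions of the weights. Both $\det H(w)$ and $\det H(w)\,Y(w)$ are affine in each $w_i$. Indeed, by Cramer's rule their entries are determinants of matrices in which $w_i$ multiplies a rank-one term.

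Fix $\theta$ and put $w_i^\pm=e^{\theta_i\pm1}$. Parametrize the weights by
$$
w_i=w_i^-+(w_i^+-w_i^-)\sigma(\xi_i).
$$
For $V\subseteq\{1,\dots,n\}$, let $w^V$ equal $w^+$ on $V$ and $w^-$ elsewhere. Multilinear interpolation of the numerator and denominator gives
$$
Y(w)=\mathbb E\,Y(w^V),\qquad\Pr(V)\propto e^{\sum_{i\in V}\xi_i}\det H(w^V).
$$
By the matrix determinant lemma, $\det H(w^V)=\det H(w^-)\det M_V$. Here $M_V$ is the principal submatrix of the positive definite matrix
$$
M_{ij}=1_{i=j}+\sqrt{(w_i^+-w_i^-)(w_j^+-w_j^-)}\;c_i^\top H(w^-)^{-1}c_j.
$$
The normalizing sum is therefore proportional to $\det(I+e^\Xi M)$, where $\Xi=\mathrm{diag}(\xi)$.

*Step 2: cumulants.* Let $\|u\|\le1$ and $U=\mathrm{diag}(u)$. The cumulants of $\sum_{i\in V}u_i$ are the derivatives at $t=0$ of $\log\det(I+e^{\Xi+tU}M)$.

Put $K=I-(I+e^{\Xi+tU}M)^{-1}$. The first derivative is $\mathrm{tr}(UK)$, and $K'=(I-K)UK$. So the $j$-th derivative is a signed sum of $(j-1)!$ traces. Each trace has $j$ factors $U$ and $j$ factors equal to $K$ or $I-K$.

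At $t=0$, conjugation by $e^{\Xi/2}$ fixes $U$ and makes $K$ symmetric with $0\preceq K\preceq I$. For $j\ge2$, each trace is thus at most $\|U\|_F^2\|U\|^{j-2}\le1$ in modulus. The centered variable $S=\sum_{i\in V}u_i-\mathbb E\sum_{i\in V}u_i$ satisfies
$$
\mathbb ES^2\le1,\qquad\mathbb ES^4\le6+3=9.
$$

*Step 3: derivatives.* Put $\tilde Y_V=Y(w^V)-Y(e^\theta)$, so $\|\tilde Y_V\|\le\omega(\theta)$. At the parameter $\xi+tu$, the solution equals
$$
Y(e^\theta)+\frac{\mathbb E[\tilde Y_Ve^{tS}]}{\mathbb E[e^{tS}]}.
$$
By Step 2, its first three derivatives at $t=0$ have norm at most $C\omega(\theta)$. Lemma B.3 extends this to mixed derivatives in $\xi$.

Changing $\theta_i$ by $s$ corresponds to $\xi_i=\log\frac{e^s-e^{-1}}{e-e^s}$, a fixed function that is smooth near $s=0$. The Euclidean norms of the derivatives of a coordinatewise map are bounded by those of its scalar components. The chain rule now gives $\|D^pY(\theta)\|\le C\omega(\theta)$.

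When $a_i=e_i$, the chain rule also gives $\|D^3\varphi\|\le C\ell R^3$. The descent and output arguments in Appendix C.2 use only this operator-norm bound when $B$ is the exact Hessian. They give the stated iteration count. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

We arrange a chain of hidden directions in a binary tree. All nodes of the same height share one block of variables, which keeps the dimension polylogarithmic.

*Step 1: construction.* Number the $T=2^k-1$ nodes of a complete binary tree in order: left subtree, root, right subtree. Leaves have height one. Write $v^-$ and $v^+$ for the left and right children of $v$.

Let $D=\lceil16\log(2T)\rceil$. Give each node an independent uniform unit vector $u_v\in\mathbb R^D$. The variable is $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb R^D)^k$.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the ramp
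$$
I_{a,b}(z)=2\int_{-\infty}^z\chi(t-a+1)\chi(b+1-t)\,dt.
$$
It vanishes for $z\le a-1$, has slope $2$ on $[a,b]$, and is constant for $z\ge b+1$. Put
$$
W_j=2^{j/3},\qquad q=I_{-2,1}\le10,\qquad o_j=I_{1,2W_j}\le4W_j+2.
$$
Let $G_0=0$ and $G_j=2G_{j-1}+4W_j+12$, so that $G_j\le C2^j$. Let $N(a)=\sqrt{1+\|a\|^2}$.

For a node $v$ of height $j$, define
$$
z_v=2\langle u_v,\xi_j\rangle-N(\xi_j),\qquad s_v=\chi(z_v/W_j-1),\qquad P_v=s_vP_{v^+},
$$
$$
\Psi_v=o_j(z_v)+(1-s_v)\big(\Psi_{v^-}+P_{v^-}\,q(z_v)\big)+s_v\big(\Psi_{v^+}+G_{j-1}+10\big).
$$
A missing child has $P=1$ and $\Psi=0$. By induction, $0\le\Psi_v\le G_j$. Finally, set
$$
\phi(\xi)=\sum_{j=1}^kN(\xi_j)-\Psi_{\rm root}(\xi),\qquad\mathcal K=\{\xi:\max_j\|\xi_j\|\le\varrho\},\qquad\varrho=16W_k.
$$
Then $\phi(0)-\inf\phi\le C2^k$.

*Step 2: smoothness.* Let $1\le p\le3$. We have $\|D^pz_v\|\le CN(\xi_j)^{1-p}$. Where a derivative of $s_v$ is nonzero, $N(\xi_j)\ge z_v\ge W_j$. Hence $\|D^ps_v\|\le CW_j^{-p}$.

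The factors of $P_v$ have distinct heights and $\sum_jW_j^{-1}<\infty$. So $\|D^pP_v\|\le C$.

Let $A_{j,p}$ be the supremum of $\|D^p\Psi_v\|$ over nodes of height $j$. The recursion is a convex combination of the two subtrees, so Leibniz's rule gives
$$
A_{j,p}\le A_{j-1,p}+C+C\sum_{i=0}^{p-1}W_j^{i-p}(A_{j-1,i}+1).
$$
Starting from $A_{j,0}\le CW_j^3$, we obtain in turn $A_{j,1}\le CW_j^2$, $A_{j,2}\le CW_j$ and $A_{j,3}\le Cj$. Therefore
$$
\|D^p\phi\|\le CkW_k^{3-p}\qquad(p=1,2,3).\tag{9}
$$

*Step 3: if $s_T(\xi)=0$, then $\xi$ is not $\frac14$-stationary on $\mathcal K$.* Suppose it is. Descend from the root, going left when $s_v=0$ and right when $s_v=1$. We show that one of these two cases holds at every node reached.

Suppose we have reached $v$, of height $j$. Hold the blocks above height $j$ fixed. Unrolling the recursion along the path gives
$$
\Psi_{\rm root}=\text{constant}+\Psi_v+cP_v
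$$
for some constant $c\ge0$. The block $\xi_j$ enters this expression only through $z_v$. The derivative $\lambda$ with respect to $z_v$ satisfies
$$
\lambda\ge o_j'(z_v)+(1-s_v)P_{v^-}\,q'(z_v)\ge0.\tag{10}
$$
The omitted terms are nonnegative because $\Psi_{v^-}+P_{v^-}q\le G_{j-1}+10$. Also, $\lambda=0$ if $z_v\ge3W_j$.

Write $\nabla N$ for the gradient at $\xi_j$. Stationarity in this block gives a $\gamma\ge0$, equal to zero unless $\|\xi_j\|=\varrho$, such that
$$
\|(1+\lambda+\gamma)\nabla N-2\lambda u_v\|\le\tfrac14.\tag{11}
$$

Suppose $\|\xi_j\|=\varrho$. Then $\|\nabla N\|\ge0.99$, and (11) forces the cosine of the angle between $\xi_j$ and $u_v$ to be at least $0.96$. So $z_v\ge0.92\varrho-1\ge3W_j$ and $\lambda=0$, which contradicts (11).

Thus $\gamma=0$. Since $\|\nabla N\|<1$, (11) gives $\lambda\le5/4$. It also puts $\nabla N$ within $1/4$ of a nonnegative multiple of $u_v$, so $\langle u_v,\nabla N\rangle\ge\|\nabla N\|-\frac12$. Consequently,
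$$
z_v=N\big(2\langle u_v,\nabla N\rangle-1\big)\ge-2(N-\|\xi_j\|)\ge-2.
$$
By (10) and $\lambda<2$, we have $z_v\notin[1,2W_j]$. So either $s_v=1$, or $s_v=0$ and $z_v\in[-2,1)$. The descent continues to the bottom of the tree.

Because $s_T=0$, the descent goes left at least once. Let $v$ be the last node where it does. All later moves go right, so $P_{v^-}=1$. Now (10) gives $\lambda\ge q'(z_v)=2$, a contradiction.

*Step 4: one direction per query.* Let $\phi^{(t)}$ be obtained from $\phi$ by replacing $s_v$ and $o_j(z_v)$ with zero for all $v\ge t$.

For $v>1$, the term $q(z_v)$ always carries the factor $s_{v-1}$. If $v$ is internal, this factor is part of $P_{v^-}$. If $v$ is a leaf, it lies in the right subtree of $v-1$. Hence $\phi^{(t)}$ depends only on $u_1,\dots,u_t$. It equals $\phi$ near any point at which $z_v<0$ for all $v\ge t$.

Simulate the algorithm by answering its $t$-th query with $\phi^{(t)}$, and count its output as one more query. The $t$-th query is independent of $u_t,\dots,u_T$. By Lemma B.2, for each $v\ge t$ it has $z_v\ge0$ with probability at most $e^{-D/8}$, whatever its norm.

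With probability at least $1-T^2e^{-D/8}\ge3/4$, none of these events occurs for $t\le T$. The real and simulated runs then agree. By Step 3, an output after at most $T-1$ queries is not $\frac14$-stationary. By averaging, some fixed choice of the $u_v$ gives failure probability at least $3/4$.

*Step 5: embedding in a reweighting problem.* Let $d=kD=O(k^2)$ and $b=1/(2\sqrt d)$. Take $\mathcal X=\mathcal K/\varrho$, $\mathcal U=(-\frac32,\frac32)^d$, $r_0=\frac14$ and $x_0=0$. Define
$$
g(x,y)=\sum_{i=1}^d\Big[\frac{3+x_i}6\cdot\frac{(y_i-b)^2}2+\frac{3-x_i}6\cdot\frac{(y_i+b)^2}2\Big].
$$
Up to a constant, this equals $\frac12\|y\|^2-\frac b3\langle x,y\rangle$. So $y^*(x)=x/(6\sqrt d)$, $\nabla^2_{yy}g=I$ and $\|\nabla^2g\|_\diamond=1$.

The log-weights are $\psi(\pm x_i)$ with $\psi(t)=\log((3+t)/6)$, which satisfies Assumption 2.3(a) on $\mathcal U$. Every positive reweighting has its solution in $[-b,b]^d$, so $\omega\le1$. Queries to $g$ reveal nothing about the $u_v$.

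Let $f(y)=a\,\phi(6\sqrt d\,\varrho\,y)$ with $a=c_0k^{-4}2^{-k}$. By (9), a small absolute constant $c_0$ gives $\|D^pf\|\le1$ for $p=1,2,3$. It also makes the initial gap at most one.

We have $\varphi(x)=a\phi(\varrho x)$. Step 4 therefore applies whenever
$$
\epsilon\le a\varrho/4=4c_0k^{-4}2^{-2k/3}.
$$
The largest such $k$ gives $T=\Omega(\epsilon^{-1.5}/\log^6(1/\epsilon))$. ∎

### E.2 Proof of Proposition 5.2

(a) We use a Chebyshev rational function (see Borwein and Erdélyi, 1995). Let $t_j=1+j/m$ for $j=1,\dots,m$, and define
$$
\Pi(t)=\prod_j\frac{t_j+\mathrm it}{t_j-\mathrm it},\qquad F(t^2)=\frac{\Pi(t)+\Pi(-t)}2.
$$
Then $F(e^x)=\cos\Theta(x)$, where $\Theta(x)=2\sum_j\arctan(e^{x/2}/t_j)$. Partial fractions give
$$
F(w)=1+\sum_jc_j\frac w{w+t_j^2},\qquad|c_j|=2\prod_{l\ne j}\frac{t_l+t_j}{|t_l-t_j|}\le\frac{2(4m)^{m-1}}{(j-1)!\,(m-j)!}\le22^m.
$$

Let $S=(cc^\top+I/m)^{1/2}$ and $\tilde y=S^{-1}y$. Take
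$$
g=\tfrac12\sum_jt_j^2\tilde y_j^2+\tfrac{e^x}2\|\tilde y-\mathbf 1\|^2,\qquad f=\langle c,\tilde y\rangle.
$$
Then $f$ is linear in $y$ with norm at most one. The solution has $\tilde y_j=e^x/(e^x+t_j^2)$, so $\varphi=\cos\Theta-1$. Also
$$
\|y^*\|^2=\varphi^2+\|\tilde y\|^2/m\le5,
$$
so $\omega\le2\sqrt5\le5$. The condition number is at most $4(1+m\|c\|^2)\le e^{Cm}$.

On $[0,1]$ we have $\Theta'\ge2m/5$. For $m\ge8(p+1)$, the function $\cos\Theta$ therefore takes the values $\pm1$ alternately at $p+1$ points whose consecutive gaps are at most $8/m$.

All terms of the $p$-th divided difference at these points have the same sign, so it is at least $(m/(8p))^p$ in modulus. The mean value theorem gives $|\varphi^{(p)}|\ge p!\,(m/(8p))^p$ at some point. Take $m=\lfloor(\log\kappa)/C\rfloor$.

(b) Let $q(t)=\log(1+e^t)$, and choose $M\ge6$ with $\kappa=M^2e^M$. Let $Y(\theta)$ minimize
$$
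G(\theta,y)=e^\theta q(M+y)+q(M-y)+q(M(y-1))+q(-M(y+1))+\tfrac12e^{-M}y^2.
$$
For $|\theta|\le1$ we have $e^{-M}\le G_{yy}\le M^2$. Moreover,
$$
G_y(\theta,1)\ge\tfrac M2-1-Me^{-2M}>0,\qquad G_y(\theta,-1)\le e+Me^{-2M}-\tfrac M2<0.
$$
So $|Y(\theta)|<1$. By symmetry $Y(0)=0$, and hence $\omega(0)\le1$.

At $(0,0)$ we have $G_{\theta y}\ge\frac12$ and $G_{yy}\le3M^2e^{-M}$. Therefore
$$
|Y'(0)|\ge\frac{e^M}{6M^2}\ge\frac\kappa{6\log^4\kappa}.
$$

(c) We use the classical tridiagonal chain (Nesterov, 2018). Let $H_+$ be the $4m\times4m$ tridiagonal matrix with entries $(-1,2,-1)$. Obtain $H_-$ by flipping the signs of entries $(m,m+1)$ and $(m+1,m)$. Both matrices have condition number $\Theta(m^2)$.

On $\mathcal X=[0,1]$, with $\mathcal U=(-1,2)$, take
$$
g_\pm=\tfrac12y^\top H_\pm y-\frac{e^xy_1}{\sqrt m},\qquad f=\frac1{\sqrt m}\sum_{2m<j\le3m}y_j.
$$
We have $(H_+^{-1}e_1)_j=1-j/(4m+1)$. For $H_-$, the entries with $j>m$ change sign. Hence $\|Y(\theta)\|\le2e^\theta$, so $R=O(1)$. Also $\varphi_\pm(x)=\pm ce^x$ with $c\in[\frac14,1]$.

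The only $\frac15$-stationary point is $0$ for $\varphi_+$ and $1$ for $\varphi_-$.

A zero-respecting algorithm can first reach the coordinates $\{1\}\cup(2m,3m]$, and each further call extends this set only to neighbouring coordinates. During the first $m-2$ calls it uses neither coordinate $m$ nor coordinate $m+1$, so both instances give identical answers. If it stops by then, it fails on one of them with probability at least $1/2$. ∎
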